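\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,float,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fR}{\mathfrak R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\Tuned}{\mathsf{Tuned}}

\title{Non-Stationary Bandits with Unknown Variance and Variation:\\
The Complete Adaptation Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
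We determine which regret guarantees a single policy can offer in a
non-stationary bandit when it knows neither the total reward variance $Q$
nor the total variation $B$ of the means. Let $A$ be the number of arms,
$T$ the horizon, $b=\min\{B,1\}$, and $\Xi(Q,B)$ the minimax rate for
known budgets. Up to logarithmic factors, the Pareto frontier is the
one-parameter family
\[
 r+\Xi(Q,B)+\min\left\{\frac{bAT}{r},\;
 \frac{b^2AT}{r}+\sqrt{\frac{QbAT}{r}}\right\},
\]
where $r$ is the regret accepted on constant, noiseless rewards. Every
policy is bounded below by one member of this family, and each member is
attained by one policy for all $Q$ and $B$ at once. For deterministic
rewards the characterization holds up to constants. A matching frontier
was previously known only for noiseless instances with a single
improvement of disclosed size. As consequences, the best competitive
ratio against $\Xi$ is $\widetilde\Theta((T/A)^{1/4})$, and adaptation to
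unknown variation becomes free once $Q$ reaches $A^{1/5}T^{4/5}$.
Unknown variance has its own price, even when $B$ is known. That price is
$\widetilde\Theta(1+\min\{BT/A,1/B\}^{1/5})$, which can be as large as
$(T/A)^{1/10}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A bandit learner in a changing environment must decide how much to spend
on arms that currently look inferior. The right amount is understood when
the learner is given a bound $Q$ on the total reward variance and a bound
$B$ on the total movement of the means. Building on \cite{WHL16},
X.~Zhang \cite{ZhX26} showed that the minimax dynamic regret is then,
within one logarithm,
\begin{equation}
 \Xi(Q,B)=\min\bigl\{T,\;A+\sqrt{AQ}+(AQBT)^{1/3}
          +\sqrt{AT}\min\{B,\sqrt B\}\bigr\}.
 \label{eq:Xi}
\end{equation}
The same paper shows that no policy attains \eqref{eq:Xi} for all budgets
simultaneously. It finds the optimal compromise on a disclosed family of
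noiseless instances with one improvement, and leaves the unrestricted
problem open.

We solve the unrestricted problem. The \emph{regret profile} of a policy
maps $(Q,B)$ to its worst expected regret under those budgets. We
describe all attainable profiles up to logarithmic factors.

\paragraph{The adaptation frontier.}
For $r\in[A,T]$, put $b=\min\{B,1\}$, $\tau_r=AT/r$, and
\begin{equation}
 \Gamma_r(Q,B)=\min\bigl\{b\tau_r,\;b^2\tau_r+\sqrt{Qb\tau_r}\bigr\},
 \qquad \Phi_r=r+\Xi+\Gamma_r.
 \label{eq:Phi}
\end{equation}
Theorem~\ref{thm:main} shows that a policy with regret $r$ on constant,
noiseless rewards has profile $\Omega(\Phi_r)$. It also gives, for each
$r$, a policy with profile $\widetilde O(\Phi_r)$. Thus one number settles
all conflicts among the two-parameter family of environment classes.

The term $b^2\tau_r$ is the cost of noticing a noiseless improvement late.
The term $\sqrt{Qb\tau_r}$ has a different origin. An arm can improve by
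occasionally paying a bonus, while most of its rewards remain exactly as
before. A larger variance budget permits larger and rarer bonuses. The
bounded reward range eventually stops this effect, which gives the cap
$b\tau_r$.

\paragraph{The deterministic boundary.}
For $Q=0$, a short separate argument attains $O(\Phi_r)$ on all reward
arrays, with no logarithm (Theorem~\ref{thm:det}). The best deterministic
competitive ratio against $\Xi$ is therefore $\Theta((T/A)^{1/4})$. This
matches the lower bound of \cite[Corollary~5.5]{ZhX26}.

\paragraph{The price of each unknown budget.}
Corollary~\ref{cor:price} computes the competitive ratio when one or both
budgets are withheld. Variance adaptation is free in stationary bandits
\cite{AMS09,Ito21}, and it turns out to be free for $B\ge1$ as well. In
between it is not. Take $A=2$ and a \emph{known} budget $B=T^{-1/2}$. The
minimax rate is constant at $Q=0$ and of order $T^{1/3}$ at $Q=\sqrt T$.
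Any policy with polylogarithmic regret in the first class has regret
$\widetilde\Omega(\sqrt T)$ in the second.

\paragraph{Proof roadmap.}
Our policy runs a known-budget algorithm with guessed budgets, called the
incumbent. Inspectors, each permitted to lose about $\rho$, look for
evidence that the guess is wrong. The allowance $\rho$ starts at $r$ and
doubles when every guess has been rejected. Two kinds of inspector
produce the two branches of $\Gamma_r$. A \emph{challenger} runs a
known-budget algorithm on a random subsample of rounds
(Section~\ref{sec:challengers}). A \emph{scout} tests individual arms and
funds long tests only where cheap checks have revealed noise
(Section~\ref{sec:scouts}). The lower bound is in
Appendix~\ref{app:lower}.

\paragraph{Relation to prior work.}
The budget-free policies of \cite{WL21,SK22} have regret
$\widetilde O(\sqrt{AT}+(AB)^{1/3}T^{2/3})$. The single point
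$r=\sqrt{AT}$ of our frontier gives $\widetilde O(\sqrt{AT}+\Xi)$, which
contains that bound and improves it polynomially at low noise. The
tradeoffs arise for $r\ll\sqrt{AT}$, where the usual $\sqrt{AT}$ overhead
of change detection is unaffordable. Section~\ref{sec:related} gives
further comparisons and credits the ideas we borrow.

\paragraph{Scope of the claims.}
All results concern expected regret, an oblivious environment and a known
horizon. The noisy upper bound loses a factor $(\log T)^{16}$, which we
have not optimized; it identifies rates and is not a practical
algorithm. Apart from standard probability inequalities, the only
external result used is Theorem~\ref{thm:known}.

\section{Model and quantities}
\label{sec:model}
We use the model of \cite{ZhX26} with $2\le A\le T$. An environment fixes
in advance a reward law on $[0,1]$ for each round $t$ and arm $a$, with
mean $\mu_{t,a}$ and variance $\sigma_{t,a}^2$. Rewards of different
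rounds are independent. A possibly randomized policy chooses $a_t$ and
sees only that arm's reward. Its regret is
$R_T=\sum_t(\max_a\mu_{t,a}-\mu_{t,a_t})$. The class $\mathcal E(Q,B)$
consists of the environments with
\[
 \sum_{t=1}^T\max_a\sigma_{t,a}^2\le Q,\qquad
 \sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty\le B.
\]
A pair is \emph{admissible} if $0\le Q\le T/4$ and $0\le B\le T-1$. The
profile of a policy $\pi$ is
\[
 \fR_\pi(Q,B)=\sup_{\nu\in\mathcal E(Q,B)}\E_{\nu,\pi}[R_T].
\]
The letters $c,C$ denote positive universal constants, and a tilde hides
a fixed power of $\log T$. With $b=\min\{B,1\}$, define
\[
 \xi_N(Q,B)=A+\sqrt{AQ}+(AQBN)^{1/3}+\sqrt{AbBN},
\]
so that $\Xi=\min\{T,\xi_T\}$.

\begin{theorem}[{Known budgets; \cite[Theorem~4.1]{ZhX26}}]
\label{thm:known}
For $A,N\ge2$, $Q\in[0,N/4]$ and $B\in[0,N-1]$, the minimax expected
regret over $\mathcal E(Q,B)$ with horizon $N$ lies between
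$c\min\{N,\xi_N(Q,B)\}$ and $C\log(AN)\min\{N,\xi_N(Q,B)\}$.
\end{theorem}

Let $\Tuned(N,Q,B)$ be a policy attaining this upper bound. Budgets above
the stated ranges are truncated, and for $N\le1$ the policy is arbitrary.
Restricting an environment to a subset of its rounds increases neither
its total variance nor its variation. We may therefore run $\Tuned$ on
any subset chosen in advance.

\section{The deterministic frontier}
\label{sec:det}
\begin{theorem}[Deterministic frontier without logarithms]
\label{thm:det}
For every $r\in[A,T]$, Algorithm~\ref{alg:det} is a policy $\pi$ with
\[
 \fR_\pi(0,B)\le C\,\Phi_r(0,B)=C\bigl(r+\Xi(0,B)+b^2\tau_r\bigr)
 \qquad\text{for all }B\in[0,T-1].
\]
\end{theorem}
The matching lower bound is the case $Q=0$ of Theorem~\ref{thm:main}(a).

Divide time into blocks of $A$ rounds. A \emph{sweep} of a block pulls
arm $a$ in its $a$-th round, for every $a$.

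\begin{algorithm}
\caption{Scheduled probes and random sweeps (deterministic rewards)}
\label{alg:det}
\begin{enumerate}
\item Sweep block $1$, obtaining rewards $y_a$. Set
$\gamma_a=\max_{a'}y_{a'}-y_a$, $m=\lceil\sqrt{T/A}\rceil$,
$k_a=1+\lfloor\gamma_a\sqrt{AT}/r\rfloor$ and $Y=0$.
\item At the start of block $j\ge2$, let the \emph{leader} be an arm whose
latest observation is largest. Set $\lambda_j=r/T$ if $Y\le4$, and
$\lambda_j=\min\{1,\sqrt{AY/T}\}$ otherwise.
\item With probability $\lambda_j$, sweep the block, and add to $Y$ the
largest reward of the sweep minus the leader's reward.
\item Otherwise, in the $a$-th round of the block, probe arm $a$ if
$mk_a$ divides $j-1$, and pull the leader if it does not.
\end{enumerate}
\end{algorithm}

\begin{proof}
Assume $\xi_T(0,B)\le T$, since otherwise $R_T\le T$ suffices. The first
block and an incomplete last block cost at most $2A$.

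Let $s_j\in[0,1]$ be the amount that a sweep of block $j$ would add to
$Y$. The leader was chosen from observations no older than the previous
sweep. Hence $s_j$ is at most twice the variation from the start of that
sweep to the end of block $j$. Over the executed sweeps, these ranges
cover each round at most twice. Thus $Y\le4B$ at all times.

Arm $a$ is probed at most $\sqrt{T/A}/k_a$ times, each time at cost at
most $\gamma_a+2b$. Since $\gamma_a/k_a\le r/\sqrt{AT}$, all probes
together cost at most $r+2b\sqrt{AT}$. It remains to charge sweeps and
pulls of the leader.

\emph{Case $B\le1$.} Here $Y\le4$, so sweeps cost at most $r$ in
expectation. Every reward of arm $a$ is within $B$ of $y_a$. An arm that
is ever optimal, or ever the leader, therefore has $\gamma_a\le2B$. In
any round, the observation of such an arm used to choose the current
leader has age at most
\[
 A(mk_a+1)\le h:=4\sqrt{AT}+8B\tau_r.
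\]
The leader's regret is thus at most twice the variation over the
preceding $h$ rounds. Its sum is at most $2hB=8B\sqrt{AT}+16B^2\tau_r$.

\emph{Case $B>1$.} Since $Y\le4B$, sweeps cost at most $r+2\sqrt{ABT}$ in
expectation. In each round of block $j$, the leader's regret is at most
$s_j$ plus twice the variation within the block. The leader therefore
costs at most $A\sum_js_j+2AB$. Both $s_j$ and $\lambda_j$ are determined
before the coin of block $j$ is tossed, so
\[
 \E\sum_js_j=\E\sum_{j\text{ swept}}\frac{s_j}{\lambda_j}
 \le\frac{5T}{r}+4B+5\sqrt{BT/A}.
\]
Indeed, the sweeps begun with $Y\le4$ add at most $5$ to $Y$. For later
sweeps, $1/\lambda_j\le1+\sqrt{T/(AY)}$ and
$s_j/\sqrt Y\le\frac52(\sqrt{Y+s_j}-\sqrt Y)$, which telescopes. Finally,
$\xi_T(0,B)\le T$ gives $AB\le\sqrt{ABT}$. The total is
$O(r+\tau_r+\sqrt{ABT})$.
\end{proof}

\section{The frontier with both budgets unknown}
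\label{sec:main}
\begin{theorem}[Complete adaptation frontier]
\label{thm:main}
Let $2\le A\le T$.
\begin{enumerate}[label=(\alph*)]
\item For any policy $\pi$, set $r=\max\{A,\fR_\pi(0,0)\}$. Then
$\fR_\pi(Q,B)\ge c\,\Phi_r(Q,B)$ for every admissible $(Q,B)$.
\item For every $r\in[A,T]$ there is a policy $\pi_r$, depending only on
$A,T,r$, such that $\fR_{\pi_r}(Q,B)\le C(\log T)^{16}\,\Phi_r(Q,B)$ for
every admissible $(Q,B)$.
\end{enumerate}
\end{theorem}
Part~(a) is proved in Appendix~\ref{app:lower}. This section proves
part~(b).

\subsection{Trials and inspectors}
\label{sec:trials}
Let $\cG$ be the set of integer powers of two in $[1/T,2T]$. For $z\ge0$,
let $\bar z$ be the least element of $\cG$ that is at least
$\min\{z,T\}$. Then
\begin{equation}
 \xi_N(\bar Q,\bar B)\le C\xi_N(Q,B)\qquad(N\le T).
 \label{eq:round}
\end{equation}
To see this, note that $\bar z\le2\max\{z,1/T\}$. Replacing one budget by
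$1/T$ turns the cubic term into at most $(AQ)^{1/3}$ or $(ABN/T)^{1/3}$,
and both are $O(\xi_N(Q,B))$. The other terms grow by $O(1)$.

Set
\[
 \ell=\lceil C_1\log T\rceil,\qquad \eta=20T^32^{-\ell},\qquad K=C_2\ell.
\]
The universal constant $C_1$ is large enough that $|\cG|\le\ell$,
$\eta\le1/T$ and $\ell^4\eta\le1/8$. The universal constant $C_2$ is
taken sufficiently large in the proofs below.

The policy uses the following \emph{inspectors}:
\begin{itemize}
\item $\ell$ independent challengers for each $(p,Q',B')\in\cG^3$ with
$p\le1$;
\item one scout for each $(x,k,p)\in\cG^3$ with $x,k\ge1$ and $p\le1$.
\end{itemize}
There are at most $2\ell^4$ of them. Time is divided into \emph{frames}
of $M\le9\ell^4$ rounds. The first round of a frame belongs to the
incumbent, and each inspector owns four of the others.

A \emph{trial} has an allowance $\rho\ge A$ and a guess in $\cG^2$. For
the rest of this section, $t=1,\dots,n$ indexes the complete frames that
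remain when the trial starts. The incumbent is a fresh copy of $\Tuned$
with horizon $n$ and the guessed budgets. It sees only the rewards of its
own rounds. Let $i_t$ be its arm in frame $t$.

In each frame, an inspector is either idle or \emph{tests} an arm $a$.
When idle, it pulls $i_t$ four times. To test $a$, it pulls
$a,i_t,a,i_t$, receives $X_1,\dots,X_4$, and records
\[
 D_t=X_1-X_2\in[-1,1],\qquad Z_t=(X_1-X_2-X_3+X_4)^2\in[0,4].
\]
Its \emph{balance} is the sum of $D_t$ over its tests in this trial. No
inspector tests again once its balance is at most $-K\rho$. An inspector
may raise an \emph{alarm}, which ends the trial after the current frame.

\begin{algorithm}
\caption{The policy $\pi_r$}
\label{alg:main}
\begin{enumerate}
\item Set $\rho=r$.
\item For each guess in $\cG^2$ in turn, run $\ell$ successive trials with
allowance $\rho$. Every trial uses a fresh incumbent and fresh
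inspectors.
\item Double $\rho$ and return to step 2.
\item As soon as no complete frame remains, play arbitrarily until round
$T$.
\end{enumerate}
\end{algorithm}

\paragraph{Conventions for the analysis.}
Fix an environment in $\mathcal E(Q,B)$ and condition on the history
before a trial. Imagine that the incumbent and all inspectors continue
through frame $n$, ignoring alarms. This does not change the time of the
first alarm. The sequence $i_1,\dots,i_n$ depends only on the incumbent's
randomness and rounds. Conditional on it, the inspectors are independent
and their reward laws are unchanged. Lemmas~\ref{lem:challenger},
\ref{lem:sound} and \ref{lem:complete} are stated under this
conditioning.

Let $\gamma_{t,a}$ be the gap of arm $a$ in the first round of frame $t$,
and let $e_t=\gamma_{t,i_t}$ be the incumbent's regret. Let $d_t\le b$ be
the largest change of any arm's mean between two rounds of frame $t$. Let
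$q_t$ be the sum, over the rounds of that frame, of the largest variance.
For a sequence $f$, write $f(U)=\sum_{t\in U}f_t$, and put $E=e([1,n])$.
We have $\sum_td_t\le B$ and $\sum_tq_t\le Q$.

For a given inspector, let $\delta_{t,a}$ and $v_{t,a}$ be the
expectations of $D_t$ and $Z_t$ in a test of $a$. Its four rewards are
independent, so
\begin{equation}
 |\delta_{t,a}-(e_t-\gamma_{t,a})|\le2d_t,\qquad
 \Var(D_t)\le\min\{q_t,v_{t,a}\},\qquad v_{t,a}\le q_t+4d_t.
 \label{eq:moments}
\end{equation}
We write $\delta_t$ for $\delta_{t,a}$ at the tested arm, and set
$Q_+=Q+4B$.

\begin{lemma}[Cost of a trial]
\label{lem:cost}
Let $\theta$ be the last frame of a trial. The expected regret over all
rounds of the trial is at most $M\bigl(\E[e([1,\theta])]+K\rho+3B\bigr)$.
\end{lemma}
\begin{proof}
Gaps change by at most $2d_t$ within frame $t$. An idle inspector thus
has regret at most $4e_t+8d_t$. By \eqref{eq:moments}, a test of $a$ has
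regret at most $2e_t+2\gamma_{t,a}+8d_t\le4e_t+12d_t-2\delta_t$. By
optional stopping, the expected sum of $\delta_t$ over an inspector's
tests equals its expected final balance. This is at least
$-K\rho-1\ge-2K\rho$. Sum over the inspectors and add the incumbent's
rounds.
\end{proof}

It remains to prove two facts. An incumbent with small regret should
rarely be interrupted, and no incumbent should accumulate much regret
before an alarm.

\subsection{Challengers on a random subsample}
\label{sec:challengers}
At the start of the trial, the challenger $(p,Q',B')$ selects each frame
independently with probability $p$. Let $N$ be the number selected. On
these frames it runs $\Tuned(N,Q',B')$: it tests the proposed arm and
passes $X_1$ back to that policy. It raises an alarm when its balance
reaches $K\rho$. If its balance first falls to $-K\rho$ or below, it
retires without an alarm.

Subsampling multiplies the horizon, the variance and the incumbent's
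regret by about $p$. We choose $p$ so that the subsampled problem has
minimax regret about $\rho$. The challenger can then expose an incumbent
whose regret is somewhat larger than $\rho/p$.

\begin{lemma}[Challengers]
\label{lem:challenger}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Any given challenger raises an alarm with probability at most
$(E+2B+2\sqrt Q)/\rho$.
\item Suppose $B\le1$, and put
$F=\rho+AQ/\rho+B^2\tau_\rho+\sqrt{QB\tau_\rho}$, where
$\tau_\rho=AT/\rho$. If $e([1,s])\ge8KF$, then some challenger raises an
alarm by frame $s$ with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continue the challenger through all its selected frames, ignoring
retirement. Let $W$ be the largest absolute partial sum of
$D_t-\delta_t$. Doob's inequality gives $\E[W^2]\le4pQ$. By
\eqref{eq:moments}, the balance never exceeds $E+2B+W$. Markov's
inequality proves (a).

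For (b), the hypothesis forces $F\le T$. Hence there is $p\in\cG$ with
$\rho/(2F)<p\le\rho/F$. The last three terms of $F$ give
\begin{equation}
 ApQ\le\rho^2,\qquad AB^2pT\le\rho^2,\qquad A(pQ)B(pT)\le\rho^3.
 \label{eq:thin}
\end{equation}
Consider a challenger with this $p$, with $Q'=\overline{10pQ}$ and with
$B'=\bar B$. We exclude five events, each of probability at most $1/10$.

The first two are that $N>10pT$, and that the selected frames have
$\sum q_t>10pQ$. Outside them, the challenger's budgets are valid.
Theorem~\ref{thm:known}, \eqref{eq:round} and \eqref{eq:thin} then bound
the expected regret of its copy of $\Tuned$, given the selection, by
$C\ell\rho$. The third event is that the first two do not occur and this
regret exceeds $K\rho/3$. The fourth is $W>K\rho/3$; recall that
$\E[W^2]\le4\rho^2$. For large $C_2$, Markov's inequality handles all
four.

The fifth event is that the selected frames of $[1,s]$ have
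$\sum e_t<2K\rho$. This sum has mean at least $4K\rho$ and variance at
most its mean, so Chebyshev's inequality applies.

In a selected frame, $\delta_t$ is at least $e_t-2d_t$ minus the regret
of the challenger's copy of $\Tuned$ in that frame. Also $2B<K\rho/3$.
Outside the five events, the balance after every frame $t$ therefore
exceeds
\[
 \sum_{t'\le t\text{ selected}}e_{t'}-K\rho.
\]
The challenger never retires, and it raises an alarm by frame $s$. All
$\ell$ independent copies fail with probability at most $2^{-\ell}$.
\end{proof}

\subsection{Scouts funded by observed variance}
\label{sec:scouts}
For large $Q$, the term $\sqrt{QB\tau_\rho}$ in
Lemma~\ref{lem:challenger} is too large. A challenger spreads its
allowance evenly over time, whereas the noise may be concentrated around
a change. A scout uses infrequent \emph{checks} to find noise and pays
for \emph{follow-up} tests in proportion to what it finds. Its parameter
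$x$ sets the size of the per-arm fluctuation that a follow-up can
withstand.

\begin{algorithm}
\caption{The scout $(x,k,p)$ with allowance $\rho$}
\label{alg:scout}
\begin{enumerate}
\item If $p>Ax/\rho$, stay idle throughout the trial.
\item For each integer $0\le j<n/k$, \emph{open} the window of frames
$(jk,(j+2)k]\cap[1,n]$ independently with probability $p$. Give each arm
two accounts, $S_a=K\rho/(2A)$ and $P_a=0$.
\item In frame $t$, draw a uniform arm $J_t$ and an independent coin
$\chi_t$ with $\Pr(\chi_t=1)=x^{-2}$. Write $a=J_t$. If $t$ lies in an
open window:
\begin{itemize}
\item \emph{Check.} If $\chi_t=1$ and $S_a>0$, test $a$. Add $D_t+Z_t$ to
$S_a$ and add $xZ_t$ to $P_a$.
\item \emph{Follow-up.} If $\chi_t=0$ and $P_a>0$, test $a$. Add
$D_t+Z_t/x$ to $P_a$.
\end{itemize}
In all other cases, stay idle.
\item Raise a \emph{loss alarm} if the balance is at most $-K\rho$.
\item Raise a \emph{gain alarm} if, for some arm $a$ and some interval $U$
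of elapsed frames inside one open window, the tests of $a$ in $U$ satisfy
$\sum(D_t-Z_t/x)\ge9x\ell$.
\end{enumerate}
\end{algorithm}

For the analysis, we define the outcome $(D_t,Z_t)$ of a test of $J_t$ in
every frame, whether or not the test is performed. We use two standard
kinds of concentration, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Concentration]
\label{lem:conc}
Each of the following holds with probability at least $1-2e^{-\ell}$.
\begin{enumerate}[label=(\roman*)]
\item If $Y$ is a sum of independent variables in $[0,y]$, then
$\frac12\E Y-y\ell\le Y\le2\E Y+y\ell$.
\item Fix $y\ge1$ and a set of tests of one inspector, where membership
of a test is decided before its rewards are seen. Every initial segment
of this set satisfies
$\bigl|\sum(D_t-\delta_t)\bigr|\le y^{-1}\sum Z_t+4y\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Scouts rarely interrupt a good incumbent]
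\label{lem:sound}
Any given scout raises an alarm with probability at most
$2(E+2B)/\rho+6AQ_+/\rho^2+\eta$.
\end{lemma}
\begin{proof}
We may assume $p\le Ax/\rho$. Let $G$ be the total of all multiples of
$Z_t$ added to the accounts. A frame lies in an open window with
probability at most $2p$. By \eqref{eq:moments},
\[
 \E G\le2p\Bigl(\frac{1+x}{x^2}+\frac1x\Bigr)Q_+
 \le\frac{6pQ_+}{x}\le\frac{6AQ_+}{\rho}.
\]
An account decreases only while positive, and by at most one, so it is
always at least $-1$. Each observed $D_t$ enters exactly one account.
Hence the balance is always at least $-2A-K\rho/2-G$. A loss alarm thus
requires $G\ge\rho$, which has probability at most $6AQ_+/\rho^2$.

For gain alarms, use $\delta_t\le e_t+2d_t\le3$. Apply
Lemma~\ref{lem:conc}(ii) with $y=x$, and Lemma~\ref{lem:conc}(i) with
$y=3$, to every arm $a$ and interval $U$. Except with probability $\eta$,
all these pairs satisfy
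\[
 \sum_{\text{tests of $a$ in }U}(D_t-Z_t/x)
 \le\sum_{t\in U:\,J_t=a}(e_t+2d_t)+4x\ell
 \le\frac{2(e+2d)(U)}{A}+7x\ell.
\]
A gain alarm then requires an open window on which $e+2d$ sums to at
least $Ax$. At most $2(E+2B)/(Ax)$ windows have such a sum, and each is
open with probability $p\le Ax/\rho$.
\end{proof}

For the converse we need many intervals on which the incumbent's regret
stands out from the noise. Each must also be preceded by enough noise to
fund the follow-ups. The next lemma provides them for arbitrary regret
and variance sequences.

Fix $u\ge8$ and sequences $e_t\in[0,1]$ and $v_t\in[0,4]$. For
$x\in\{1,2,4,\dots\}$, a \emph{witness of size $x$} is an interval $U$,
split into an initial part $U^-$ and a final part $U^+$, such that
\[
 e(U^+)\ge20ux,\qquad v(U^+)\le2ux^2,\qquad
 v(U^-)\ge ux^2/2\quad\text{if }x\ge2.
\]
For $x=1$ we take $U^-$ to be empty.

\begin{lemma}[Witness decomposition]
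\label{lem:witness}
Every interval $I$ contains a family of witnesses such that each point
lies in at most two witnesses of any given size, and
\[
 e(I)\le80u+160\sqrt{u\,v(I)}+41u\sum_{\text{witnesses}}x.
\]
\end{lemma}
\begin{proof}
For $t\in I$, let $V(t)$ be the sum of $v$ over the earlier points of
$I$. The \emph{cells of size $x$} are the nonempty level sets of
$\lfloor V(t)/(ux^2)\rfloor$. They are intervals, and a cell of size
$x\ge2$ is a union of at most four cells of size $x/2$. Since
$v_t\le4\le u/2$, each cell has $v$-sum at most $2ux^2$. Each cell other
than the last of its size has $v$-sum at least $ux^2/2$.

Let $X$ be the least size with $uX^2>v(I)$. Then $I$ is a single cell of
size $X$, and $X\le1+2\sqrt{v(I)/u}$. Call a cell of size $x$
\emph{heavy} if its $e$-sum is at least $20ux$, and \emph{light}
otherwise. If $I$ is light, the empty family suffices. Otherwise start
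from $I$ and repeatedly split heavy cells of size at least two. This
partitions $I$ into light cells and heavy cells of size one.

The light children of a split cell of size $x$ have total $e$-sum at most
$40ux$. If that cell is not the first of its size, make it the part $U^+$
of a witness, with the preceding cell of size $x$ as $U^-$. The split
cells that are first of their size account for at most $80uX$ in total.

Cut each heavy cell of size one greedily into pieces with $e$-sum in
$[20u,20u+1)$ and a remainder with $e$-sum below $20u$. The pieces are
disjoint witnesses of size one. There is at least one, so the cell has
$e$-sum at most $41u$ per piece.

Adding these bounds proves the inequality. At each size $x\ge2$, a cell
is used at most once as $U^+$ and at most once as $U^-$.
\end{proof}

\begin{lemma}[Scouts detect a bad incumbent]
\label{lem:complete}
Put $H=\rho+b\tau_\rho$ and $\xi=\xi_T(Q,B)$. There is a universal $C_3$
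such that, if $e([1,s])\ge C_3\ell^4(H+\xi)$, then some scout raises an
alarm by frame $s$ with probability at least $1-\eta$.
\end{lemma}

One detail of the schedule matters here. The quantities $v_{t,a}$ depend
on which four rounds an inspector owns, and the proof selects a scout
after examining them. We therefore complete the definition of the policy
as follows. \emph{In every frame, the scouts are assigned to the scouts'
four-round slots by a fresh uniformly random permutation.} No decision of
any inspector depends on this permutation. For a scout, the expectations
and the variance in \eqref{eq:moments} include the choice of slot. Thus
$\delta_{t,a}$ and $v_{t,a}$ are the same for all scouts.

The random slot adds at most $4d_t^2$ to the variance of $D_t$, which
$Z_t$ need not reflect. Lemma~\ref{lem:conc}(ii) is therefore always
applied with $\delta_t$ equal to the mean of $D_t$ \emph{given the slot}.
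This conditional mean obeys the first bound in \eqref{eq:moments}, which
is the only property of $\delta_t$ that we use. A single scout's
variables $(J_t,\chi_t,D_t,Z_t)$ remain independent across frames.
Different scouts now share the permutation, but we never use independence
between scouts. Lemmas~\ref{lem:cost}--\ref{lem:sound} are unaffected.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
\emph{Step 1: many witnesses have little drift.}
For an integer $h\ge1$, split $[1,s]$ into at most $h$ intervals of
length at most $\lceil T/h\rceil$. On each interval $I$, fix an arm $a_I$
that is optimal in the first round of $I$. For $t\in I$, set
\[
 v_t=v_{t,a_I},\qquad g_t=\gamma_{t,a_I}+2d_t\in[0,3].
\]
A test of $a_I$ in frame $t\in I$ has $\delta_t\ge e_t-g_t$. Moreover,
$v([1,s])\le Q_+$ and $g([1,s])\le2BT/h+4B$.

Apply Lemma~\ref{lem:witness} to each $I$ with $u=64A\ell$. All witness
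sizes lie in $\cG$, because $20ux\le T$. Call a witness $U$ of size $x$
\emph{clean} if $g(U)\le Ax$. By the overlap bound, the other witnesses
satisfy $\sum Ax\le2\ell\,g([1,s])$. Cauchy--Schwarz now gives
\begin{equation}
 e([1,s])\le C\ell^2\Bigl(Ah+\sqrt{AhQ_+}+\frac{BT}{h}+B\Bigr)
 +C\ell\sum_{\text{clean}}Ax.
 \label{eq:clean}
\end{equation}
Take $h=1$ if $B=0$, and otherwise
$h=\lceil\min\{\sqrt{BT/A},(B^2T^2/(AQ_+))^{1/3}\}\rceil$. The
parenthesis in \eqref{eq:clean} is then at most
\[
 C\bigl(A+\sqrt{AQ_+}+(AQ_+BT)^{1/3}+\sqrt{ABT}\bigr)
 \le C\bigl(\xi+\sqrt{ABT}\bigr),
\]
using $B\le T$. If $B\ge1$, then $\sqrt{ABT}\le\xi$. If $B<1$, then
$\sqrt{ABT}=\sqrt{\rho\cdot b\tau_\rho}\le H$. For large $C_3$, the
hypothesis therefore gives $\sum_{\text{clean}}Ax\ge16\ell^3H$.

Sort the clean witnesses by size and dyadic length. For some
$x,k\in\cG$, the number $m$ of clean witnesses with size $x$ and length
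in $(k/2,k]$ satisfies $mAx\ge16\ell H$.

\emph{Step 2: one of them lies in an open window.}
Let $p$ be the largest power of two not exceeding $\min\{1,Ax/H\}$. The
hypothesis forces $H\le T$, so $p\in\cG$. Since $H\ge\rho$, the scout
$(x,k,p)$ is active. We consider only this scout. Either $p=1$ or
$mp\ge8\ell$.

Each of the $m$ witnesses lies in some window. By the overlap bound, a
window contains at most eight of them. Except with probability
$e^{-\ell}$, some open window thus contains one of these witnesses.

The overlap bound also gives $mk/2\le2T$. Since $mp\ge1$, we get
$k\le4pT$. By Lemma~\ref{lem:conc}(i), we may assume that at most
$2p(T/k+1)+\ell$ windows are open. They contain at most $C\ell pT$
frames. Condition on such a choice of windows, fix a witness $U$ inside
one of them, and let $a$ be its arm $a_I$.

\emph{Step 3: the account $S_a$ stays positive.}
Arm $a$ is optimal in some round, so its gap never exceeds $2b$. Every
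test of $a$ therefore has $\delta_t\ge-4b$. By Lemma~\ref{lem:conc}(i),
the number of checks of $a$ is at most
\[
 \frac{C\ell pT}{Ax^2}+\ell\le C\ell\Bigl(\frac TH+1\Bigr).
\]
Apply Lemma~\ref{lem:conc}(ii) with $y=1$ to these checks. Since
$bT/H\le\rho/A$ and $\rho\ge A$, at all times
\[
 S_a\ge\frac{K\rho}{2A}-4\ell-Cb\ell\Bigl(\frac TH+1\Bigr)
 \ge\frac{K\rho}{2A}-\frac{C\ell\rho}{A}>0
\]
for large $C_2$.

\emph{Step 4: the scout tests $a$ in every frame of $U^+$ with $J_t=a$.}
The witness is clean, so Lemma~\ref{lem:conc}(i) gives
\begin{equation}
 \sum_{t\in U:\,J_t=a}g_t\le2x+3\ell\le5x\ell.
 \label{eq:g}
\end{equation}
If $x=1$, then $\chi_t=1$ always, and Step~3 proves the claim. Let
$x\ge2$. By Step~3 and Lemma~\ref{lem:conc}(i), the checks of $a$ in
$U^-$ satisfy
\[
 \sum Z_t\ge\frac{v(U^-)}{2Ax^2}-4\ell\ge12\ell.
\]
They add at least $12x\ell$ to $P_a$. Now apply
Lemma~\ref{lem:conc}(ii) with $y=x$ to the follow-ups of $a$ in $U$. With
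\eqref{eq:g}, it shows that their cumulative contribution to $P_a$ never
falls below $-9x\ell$. From the end of $U^-$ to the end of $U$, we thus
have $P_a\ge-1+3x\ell>0$. This proves the claim.

\emph{Step 5: the gain alarm.}
All sums in this step are over $t\in U^+$ with $J_t=a$. By
Lemma~\ref{lem:conc}(i),
\[
 \sum e_t\ge\frac{20ux}{2A}-\ell\ge639x\ell,\qquad
 \sum Z_t\le\frac{4ux^2}{A}+4\ell\le260x^2\ell.
\]
Lemma~\ref{lem:conc}(ii) with $y=x$, together with \eqref{eq:g}, gives
\[
 \sum(D_t-Z_t/x)\ge\sum(e_t-g_t)-\frac2x\sum Z_t-4x\ell
 \ge(639-5-520-4)x\ell\ge9x\ell.
\]
So the scout raises an alarm by the end of $U$. The exceptional events
used in Steps~2--5 have total probability at most $20e^{-\ell}\le\eta$.
\end{proof}

\subsection{Completing the upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\xi=\xi_T(Q,B)$ and $\Gamma=\Gamma_r(Q,B)$. We may assume
$\xi\le T$, so that $\xi=\Xi$. Note that $B\le\xi$, $\sqrt Q\le\xi$ and
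$AQ_+\le5\xi^2$.

We first show that every trial with allowance $\rho\ge r$, whatever its
guess, satisfies
\begin{equation}
 \E[e([1,\theta])]\le C\ell^4(\rho+\xi+\Gamma).
 \label{eq:trial}
\end{equation}
If $\Gamma=b\tau_r$, use the threshold of Lemma~\ref{lem:complete} and
the inequality $\tau_\rho\le\tau_r$. Otherwise $0<B<1$, $Q<B\tau_r$ and
$\Gamma=B^2\tau_r+\sqrt{QB\tau_r}$. In this case
$AQ/\rho\le Q\le\sqrt{QB\tau_r}$, so $F\le\rho+2\Gamma$, and we use the
threshold of Lemma~\ref{lem:challenger}(b).

In either case, apply the lemma to the first $s$, if any, at which
$e([1,s])$ reaches its threshold. This $s$ depends only on the incumbent.
Except with probability $\eta\le1/T$, the sum $e([1,\theta])$ exceeds the
threshold by at most one. This proves \eqref{eq:trial}. By
Lemma~\ref{lem:cost}, the trial has expected regret at most
$C\ell^8(\rho+\xi+\Gamma)$, conditional on any earlier history.

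Next consider a trial with guess $(\bar Q,\bar B)$ and allowance
$\rho\ge\rho_*:=C_4\ell^5\xi$. Theorem~\ref{thm:known} and
\eqref{eq:round} give $\E[E]\le C\ell\xi$. By
Lemmas~\ref{lem:challenger}(a) and \ref{lem:sound}, the probability of
any alarm is at most
\[
 2\ell^4\Bigl(\frac{C\ell\xi}{\rho}+\eta\Bigr)\le\frac12
\]
for a large universal $C_4$. This also holds conditionally on any earlier
history. Each allowance has $\ell$ trials with this guess. Except with
probability $2^{-\ell}$, the policy therefore never goes beyond the first
allowance that is at least $\rho_*$.

There are $O(\ell)$ allowances up to that one, and their sum is
$O(r+\rho_*)$. Each has at most $\ell^3$ trials. Including the final
incomplete frame,
\[
 \E[R_T]\le C\ell^{11}\bigl(r+\rho_*+\ell(\xi+\Gamma)\bigr)+M+T2^{-\ell}
 \le C\ell^{16}\,\Phi_r(Q,B).\qedhere
\]
\end{proof}

\section{The price of unknown budgets}
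\label{sec:price}
Let $\cF$ be a nonempty set of admissible pairs, representing what the
learner knows about the budgets. Theorem~\ref{thm:main} decides whether
any proposed guarantee on $\cF$ can be met.

\begin{corollary}[Attainable guarantees]
\label{cor:attain}
Let $f:\cF\to[A,T]$ and $r=\inf_{\cF}f$. If some policy has
$\fR_\pi\le f$ on $\cF$, then $f\ge c\Phi_r$ on $\cF$. Conversely, if
$f\ge c\Phi_r$ on $\cF$, then $\fR_{\pi_r}=\widetilde O(f)$ on $\cF$.
\end{corollary}
\begin{proof}
The class $\mathcal E(0,0)$ is contained in every other class. Thus
$\fR_\pi\le f$ implies $r':=\max\{A,\fR_\pi(0,0)\}\le r$, and hence
$\Gamma_{r'}\ge\Gamma_r$. Theorem~\ref{thm:main}(a) and $f\ge r$ give the
first claim. The second is Theorem~\ref{thm:main}(b).
\end{proof}

Define the optimal competitive ratio on $\cF$ by
\[
 \cC(\cF)=\inf_\pi\sup_{(Q,B)\in\cF}\frac{\fR_\pi(Q,B)}{\Xi(Q,B)}.
\]

\begin{corollary}[Competitive ratios]
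\label{cor:price}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $Q$ is known and $B$ is unknown, then
\[
 \cC=\widetilde\Theta\left(1+\min\left\{
 \Bigl(\frac{T}{A+Q}\Bigr)^{1/4},\;
 \Bigl(\frac{AT^4}{(A+Q)^5}\Bigr)^{1/12}\right\}\right).
\]
For $Q=0$, the ratio is $\Theta((T/A)^{1/4})$, with no logarithmic
factor.
\item If both budgets are unknown, then
$\cC=\widetilde\Theta((T/A)^{1/4})$.
\item If $B>0$ is known and $Q$ is unknown, then
$\cC=\widetilde\Theta\bigl(1+\min\{BT/A,\,1/B\}^{1/5}\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to evaluate
$\inf_{r\in[A,T]}\sup_{\cF}\Phi_r/\Xi$ up to constants.

(a) We have $\Xi(Q,B)\ge b\,\Xi(Q,1)$ and $\Gamma_r\le b\tau_r$, with
equality in both at $B=1$. The supremum over $B$ therefore has order
\[
 1+\frac{r}{\Xi(Q,0)}+\frac{AT}{r\,\Xi(Q,1)}.
\]
It is minimized at $r=(AT\,\Xi(Q,0)/\Xi(Q,1))^{1/2}\in[A,T]$, where it
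has order $1+(AT/(\Xi(Q,0)\Xi(Q,1)))^{1/2}$. Now substitute
\[
 \Xi(Q,0)=\Theta\bigl(\sqrt{A(A+Q)}\bigr),\qquad
 \Xi(Q,1)=\Theta\bigl(\max\{\sqrt{AT},(A(A+Q)T)^{1/3}\}\bigr).
\]
For $Q=0$, use Theorem~\ref{thm:det} for the upper bound.

(b) The lower bound is (a) with $Q=0$. For the upper bound take
$r=A^{3/4}T^{1/4}$, and use $\Xi\ge\max\{A,b\sqrt{AT}\}$ and
$\Gamma_r\le b\tau_r$.

(c) If $B\ge1$, the choice $r=\sqrt{AT}$ gives $\Phi_r\le3\Xi$. Let
$B<1$, and put
\[
 \Xi_0=\Xi(0,B),\qquad
 y=\frac{ABT}{\Xi_0^2}=\Theta\bigl(\min\{BT/A,1/B\}\bigr),\qquad
 \kappa=\max\{1,y^{1/5}\}.
\]
Set $r=\kappa\Xi_0$, so that $A\le r\le\max\{\Xi_0,\sqrt{ABT}\}\le T$.
Since $\Xi_0\ge B\sqrt{AT}$, we have $B^2\tau_r\le\Xi_0$. Also
\[
 \min\{B\tau_r,\sqrt{QB\tau_r}\}\le Q^{1/3}(B\tau_r)^{2/3}
 =(AQBT)^{1/3}(y/\kappa^2)^{1/3}\le\kappa\,\Xi(Q,B).
\]
Hence $\Phi_r\le4\kappa\Xi$ for every $Q$.

For the lower bound we may assume $y\ge1$, so that $y=\kappa^5$. Any
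parameter $r'\ge r$ has ratio at least $\kappa$ at $Q=0$. For $r'\le r$,
take the admissible budget $Q=B\tau_r/4=\kappa^4\Xi_0/4$. Then
$\Gamma_{r'}\ge\Gamma_r\ge\kappa^4\Xi_0/2$. On the other hand,
$A\le\Xi_0$ and $ABT=\kappa^5\Xi_0^2$ give
$\Xi(Q,B)\le C\kappa^3\Xi_0$. The ratio is again at least $c\kappa$.
\end{proof}

In part~(a), the ratio decreases with $Q$ and becomes polylogarithmic at
$Q=A^{1/5}T^{4/5}$. Beyond that point, the regret that noise forces on
stationary instances already pays for all the monitoring that is needed.
In part~(c), the ratio peaks at $B=\sqrt{A/T}$, where it is
$\widetilde\Theta((T/A)^{1/10})$.

\section{Related work}
\label{sec:related}
Table~\ref{tab:prior} lists the closest guarantees.

\begin{table}[H]
\centering\small
\caption{Dynamic regret for $A$-armed bandits, ignoring logarithms.}
\label{tab:prior}
\begin{tabularx}{\textwidth}{@{}p{0.21\textwidth}p{0.29\textwidth}X@{}}
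\toprule
Source & Information given & Guarantee\\
\midrule
\cite[Theorem~4.1]{ZhX26} & $Q$ and $B$ &
$\Xi(Q,B)$, with a matching lower bound\\
\addlinespace
\cite[Theorem~5.2]{ZhX26} & No noise, the initial rewards, and at most one
improvement of known size & Matching frontier on that family\\
\addlinespace
\cite{WL21,SK22} & None & $\sqrt{AT}+(AB)^{1/3}T^{2/3}$\\
\addlinespace
Theorem~\ref{thm:main} & None & $r+\Xi+\Gamma_r$ for any chosen $r$, with
a matching lower bound at every $(Q,B)$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Variance and variation budgets.}
Variation budgets for bandits are due to \cite{BGZ14}. Their interaction
with variance was identified in \cite{WHL16}, whose bandit algorithm
needs both budgets and whose parameter-free algorithm needs full
information. The linear case, including a bandits-over-bandits variant
for unknown budgets, is studied in \cite{WXC25}. The small-budget rate
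and the question answered here come from \cite{ZhX26}. That rate is
essential to our proof, because subsampling it produces the second branch
of $\Gamma_r$.

\paragraph{Prior-free tracking.}
Random tests at many time scales are the main tool of
\cite{AGO19,CLLW19,WL21,SK22}, and the windows of our scouts follow that
pattern. The closest architecture is that of M.~Zhang \cite{ZhM26}, who
obtains optimal switching regret against an oblivious adversary without
knowing the number of switches. That work separates a main learner from
challenge rounds, looks for local regret witnesses, and retunes the main
learner when the challenges earn enough credit. We use the same
organization. The guarantee there does not depend on variance and is at
least $\sqrt{AT}$, as is the stationary guarantee of \cite{QW26}.

\paragraph{Subsampling and accounts.}
Playing candidate algorithms with probabilities matched to their claimed
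regret, and rejecting those that are outperformed, is a known device in
model selection \cite{PDG22}. Suspending observations while a running
sum is negative appears in data-efficient change detection \cite{BV13}.
What we add to these devices is the funding of tests by observed
variance, the decomposition in Lemma~\ref{lem:witness}, and the proof
that the two kinds of inspector together reach the lower bound.

\paragraph{Frontiers and lower bounds.}
Pareto frontiers are known for other bandit adaptation problems
\cite{Lat15,Had19,MZ21}. Our lower bound combines two existing ideas.
The first is to place a change in a rarely sampled window
\cite{GM11,WHL16,ZhX26}. The second is to raise a mean through rare large
rewards, as in the lower bounds for unknown range \cite{HS23} and unknown
moments \cite{GeM26}. Those results are stationary and rely on rewards
having no known bound. Here rewards lie in $[0,1]$, and the obstruction
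appears because the rare rewards can begin at an unknown time.

\section{Conclusion}
Up to logarithmic factors, the regret that a policy accepts on constant,
noiseless rewards determines the best it can do under every variance and
variation budget. This gives the price of not knowing either budget, and
shows that unknown variance has a polynomial price under small drift. The
characterization is tight up to constants for deterministic rewards. The
correct logarithmic factors with noise remain open.

\appendix
\section{The lower bound: an improvement paid in rare bonuses}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Theorem~\ref{thm:known} gives $\fR_\pi(Q,B)\ge c\,\Xi\ge cA$, and
$\fR_\pi(Q,B)\ge\fR_\pi(0,0)$ by inclusion. Hence
$\fR_\pi(Q,B)\ge c(r+\Xi)$, and it remains to obtain $\Gamma_r$. Write
$\tau=\tau_r\le T$. If $b\tau<64$, then $\Gamma_r\le32r$ and we are done.
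Otherwise set
\[
 w=\min\Bigl\{1,\max\bigl\{b,\sqrt{Q/(b\tau)}\bigr\}\Bigr\},\qquad
 h=\lfloor w\tau/64\rfloor.
\]
Then $b\le w\le1$, $\Gamma_r\le2bw\tau$ and $w\tau/128\le h\le T$.

In the baseline environment, arm $1$ always pays $1/2$ and every other
arm always pays $1/2-b/4$. The policy pulls the inferior arms at most
$4r/b$ times in expectation. Take $\lfloor T/h\rfloor$ disjoint intervals
of $h$ rounds. There are at least $AT/(4h)$ pairs of an inferior arm and
an interval. For some such pair $(a,I)$, the number $N$ of pulls of $a$
during $I$ has baseline expectation
\begin{equation}
 \E_0[N]\le\frac{16h}{b\tau}\le\min\Bigl\{\frac h4,\frac{w}{4b}\Bigr\}.
 \label{eq:few}
\end{equation}
This pair depends on the policy but not on its random choices.

The alternative environment differs only in arm $a$ during $I$. In each
of those rounds, independently with probability $b/w$, the arm pays an
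additional $w/2$. Rewards stay in $[0,1]$, the arm's mean becomes
$1/2+b/4$, and the variation is at most $b\le B$. The total variance is
$hb(w-b)/4$. It is zero if $w=b$, and otherwise it is at most
$w^2b\tau\le Q$. So the alternative belongs to $\mathcal E(Q,B)$.

Run the policy in both environments with the same internal randomness.
The two runs coincide unless a bonus falls on one of the $N$ rounds in
which the baseline run pulls $a$ during $I$. The bonuses are independent
of the baseline run, so this has probability at most
$(b/w)\E_0[N]\le1/4$. By \eqref{eq:few}, the expected number of pulls of
$a$ during $I$ in the alternative is at most $h/4+h/4$. Every other pull
during $I$ has regret at least $b/4$. Therefore
\[
 \fR_\pi(Q,B)\ge\frac{bh}{8}\ge\frac{bw\tau}{1024}
 \ge\frac{\Gamma_r}{2048}.\qedhere
\]
\end{proof}

\section{Concentration}
\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:conc}]
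(i) For $X\in[0,1]$, convexity gives $\E e^X\le e^{2\E X}$ and
$\E e^{-X}\le e^{-\E X/2}$. Apply these bounds to the summands divided by
$y$, multiply, and use Markov's inequality.

(ii) Condition on everything that precedes the rewards of a test,
including its slot. Then $\delta_t$ is the conditional mean of $D_t$, and
$\E Z_t\ge\Var(D_t)$ because $X_3-X_4$ is independent of $D_t$. Fix a
sign and put
\[
 \alpha=\pm\frac{D_t-\delta_t}{4y}\in[-\tfrac12,\tfrac12],\qquad
 \beta=\frac{Z_t}{4y^2}\in[0,1].
\]
On these ranges,
$e^{\alpha-\beta}\le e^\alpha(1-\beta/2)\le1+\alpha+\alpha^2-\beta/4$.
Since $\E\alpha=0$ and $\E\alpha^2\le\E\beta/4$, we get
$\E e^{\alpha-\beta}\le1$. The running product of these factors over the
chosen tests is a nonnegative supermartingale. By Ville's inequality, it
ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Take
logarithms, multiply by $4y$, and use both signs.
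\end{proof}

\end{document}
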